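# How Shallow Can a Binary Choice Forest Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.**
**Problem definition.** Chen, Gallego and Tang estimate discrete choice models (DCMs) with random forests. To obtain valid choice probabilities, they *normalize* the forest by discarding votes for products that are not offered. Their guarantee for an arbitrary unseen assortment uses trees of depth close to the number of products $N$. We ask how far this depth can be reduced.
**Methodology/results.** Without normalization, even one preference ranking needs depth $\Omega(N)$. With it, depth $\Theta(\min\{N,\sqrt{N\log(1/\epsilon)}\})$ is necessary and sufficient to approximate every random utility model within $\epsilon$ on all assortments. At depth $o(\sqrt N)$, an explicit Markov chain model forces the average error to tend to one. With $B$ trees, the optimal depth is $\sqrt N+N/\log B$ up to logarithmic factors. For DCMs that are only regular and $c$-continuous, linear depth remains necessary.
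**Managerial implications.** Normalization changes what a forest can express, but a large saving in depth requires very many trees or very unequal weights. The lower bounds hold for every splitting criterion and sample size.

## 1. Introduction

A binary choice forest describes customers by decision trees. Each tree checks whether some products are offered and then votes for an option. Chen, Gallego and Tang (2019), henceforth CGT, show that random forests consistently estimate any DCM in this form. They also bound the error on unseen assortments and show that suitable splitting criteria recover a preference ranking.

A tree is easy to interpret only if it is shallow. The trees behind CGT's bound for unseen assortments have depth $N-O(\log N)$, and the tree that recovers a full ranking has depth $N$. CGT close by asking how the properties of a DCM are reflected in the structure of its trees. This paper answers that question for depth.

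The answer turns on a step that CGT introduce as a repair. A fitted tree may vote for a product that is not offered, so they drop such votes and rescale the rest. A tree can therefore abstain, by naming a product that it has just found missing. The assortment then decides which trees take part, and the forest can respond to information that no single tree has read.

We determine how much this helps. First, every random utility model is approximated within $\epsilon$, on all $2^N$ assortments, by trees of depth $2\lceil\sqrt{N\ln(1/\epsilon)}\rceil$. Second, and this is our main result, the bound is optimal in both $N$ and $\epsilon$. Third, we find the trade-off between depth and the number of trees, up to logarithmic factors. Fourth, the saving depends on random utility: regularity and CGT's $c$-continuity together do not deliver it. Our constructions control the worst assortment, while our lower bounds hold even for the average error under a fixed distribution of assortments.

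### 1.1. Literature Review

Chen and Mišić (2022) study forests in which every vote must be for an available option. They prove that such forests represent all DCMs, and that depth $O(\log M)$ typically fits $M$ given assortments. Chierichetti et al. (2021) show that about $N$ rankings approximate any random utility model to fixed accuracy, and we use their sampling idea. Chierichetti et al. (2024) show that assortments of size $\Theta(\sqrt N)$ are necessary and sufficient to determine such a model approximately. That result concerns the information in the data and does not give a forest.

In complexity theory, discarding outcomes and rescaling is called *postselection*. Cade (2018) characterizes postselected decision trees for Boolean functions, observes that one query suffices for OR, and proves a linear bound for majority. The closest lower bounds concern ANDs or approximate majorities of ORs (Minsky and Papert 1969, Bouland et al. 2017). They go through polynomial degree, which for these functions gives the exponent $1/3$. Section 3.3 explains why degree arguments cannot reach our exponent $1/2$.

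Several of our arguments have earlier sources. Theorem 1 adapts to rankings the decomposition of DNF formulas by Bshouty (1996), together with the passage from trees to decision lists of Blum (1992). Its fingerprints are in the spirit of Kleitman and Winston (1982). The random sets in Theorem 3 resemble the random DNF of Talagrand (1996). The doubling argument in Theorem 4 follows Beigel (1994). Table 1 compares the results on choice forests.

**Table 1.** Depth of forests for discrete choice.

| Paper | Models | Target | Depth |
|---|---|---|---|
| Chen and Mišić (2022) | All | $M$ random training assortments | $O(\log M)$ |
| CGT | $c$-continuous | Any given unseen assortment | $N-O(\log N)$ used |
| This paper | Random utility | All assortments | $\Theta(\min\{N,\sqrt{N\log(1/\epsilon)}\})$ |
| This paper | Random utility, $B$ trees | All assortments | $\tilde\Theta(\sqrt N+N/\log B)$ |
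| This paper | Regular and $c$-continuous | All assortments | $\Theta(N)$ |

## 2. Choice Forests and Normalization

Let $[N]=\{1,\dots,N\}$ be the products and $0$ the no-purchase option. For $S\subseteq[N]$, write $S_+=S\cup\{0\}$ and $S+j=S\cup\{j\}$. A DCM assigns to each assortment $S$ a distribution $p(\cdot,S)$ on $S_+$. We use three properties.

- A DCM is *rank-based* if the customer draws a ranking $\pi$ of $[N]_+$ and picks her favorite option in $S_+$. These are exactly the random utility models (Block and Marschak 1959).
- It is *regular* if $p(i,S+j)\le p(i,S)$ for all $i\in S_+$. Rank-based DCMs are regular.
- It is *$c$-continuous* if adding one product changes $p(\cdot,S)$ by at most $c/N$ in $\ell_1$ distance.

For a regular DCM and $j\notin S$,
$$\|p(\cdot,S+j)-p(\cdot,S)\|_1=2p(j,S+j)\le 2p(j,\{j\}).\tag{1}$$

Each internal node of a *tree* queries whether a product is offered, and each leaf carries a vote in $[N]_+$. The vote is *valid* on $S$ if it lies in $S_+$. A *forest* is a list of $B$ trees, with repetitions allowed, that casts at least one valid vote on every assortment. Let $V_i(S)$ count the votes for $i$ and let $Z(S)=\sum_{i\in S_+}V_i(S)$. The normalized prediction and its error are
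$$q(i,S)=\frac{V_i(S)}{Z(S)}\quad(i\in S_+),\qquad \operatorname{err}(S)=\frac12\sum_{i\in S_+}|q(i,S)-p(i,S)|.$$
This is CGT's adjustment, with no-purchase always counted as available. The error is half of their $\ell_1$ error, so it is at most one. Positive weights on trees can be approximated arbitrarily well by repetition.

The *depth* of a forest is the largest number of queries on a path. A forest has *type* $(a,b)$ if every path finds at most $a$ products offered and at most $b$ products missing. Depth $d$ implies type $(d,d)$.

### 2.1. What Normalization Changes

**Example 1.** Consider the ranking $1\succ\dots\succ N\succ0$ and a forest of depth $d$ whose votes are always valid. On the empty assortment every tree votes for $0$, and some product $j$ is queried by at most a fraction $d/N$ of the trees. The remaining trees still vote for $0$ on $\{j\}$. Error $\epsilon$ therefore requires $d\ge(1-\epsilon)N$.

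**Example 2.** With normalization, depth zero gives the multinomial logit (MNL) model: the tree that always votes for $i$ receives the attraction $v_i$ as its weight. Rapidly decreasing attractions approximate the ranking in Example 1.

A mixture of $K$ MNL models, with shares $\alpha_k$ and attractions $v_{k,i}$, needs depth at most $K-1$. For each $k$, $i$ and tuple of options $(j_l)_{l\ne k}$, take the tree that votes for the first missing $j_l$, or for $i$ if none is missing. Give it weight $\alpha_kv_{k,i}\prod_{l\neq k}v_{l,j_l}$. Then $Z(S)=\prod_l\sum_{j\in S_+}v_{l,j}$, and $q$ is exactly the mixture.

Example 2 does not shorten the trees for general rank-based DCMs, which can need nearly $N$ MNL components (Chierichetti et al. 2021).

## 3. How Deep Must the Trees Be?

Let $D(N,\epsilon)$ be the least $d$ such that every rank-based DCM on $N$ products has a forest of depth at most $d$ with $\operatorname{err}(S)\le\epsilon$ for all $S$. This section determines $D(N,\epsilon)$ up to absolute constants. Proofs are in the Appendix.

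### 3.1. Shallow Forests Approximate Every Rank-based DCM

**Theorem 1.** *For every rank-based DCM and all integers $a,b\ge1$, there is a forest of type $(a+1,b)$ and depth at most $a+b$ such that*
$$\operatorname{err}(S)\le e^{-ab/N}\quad\text{for all }S\subseteq[N].$$

Each tree first checks that a set of at most $a$ products, its *fingerprint*, is offered, and abstains otherwise. It then scans $b$ products on behalf of one customer. The weights let one fingerprint dominate on each assortment. That no heavier fingerprint is offered implies that many products are missing, so the scan can skip them without querying them.

### 3.2. Shallower Forests Fail

Both lower bounds rest on one observation. A new product can take share from an old one only by changing its votes or by enlarging the pool of valid votes.

**Lemma 1 (Persistence of votes).** *Let $S\subseteq S'$ and $i\in S_+$. Among the trees voting for $i$ on $S$, let $r$ be the fraction that query a product of $S'\setminus S$, with $r=0$ if there are no such voters. Among the trees valid on $S'$, let $s$ be the fraction that, on $S'$, query or vote for a product of $S'\setminus S$. Then*
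$$q(i,S')\ge(1-r)(1-s)\,q(i,S).$$

Few missing answers per path make $r$ small on average, and few offered answers make $s$ small on average. A shallow forest therefore cannot express substitution that occurs in many separate places.

To exploit this, let $KTn\le N$ and consider the *parallel lists model*. There are $K$ equally likely customer types with disjoint lists of acceptable products. Each list consists of $T$ segments of $n$ products, with segment $t+1$ preferred to segment $t$ and any fixed order within segments. This is a Markov chain model (Blanchet et al. 2016) whose transitions follow the lists.

For the assortment, independently draw a uniform product $f_{k,t}$ from each segment $t$ of each list $k$, and a uniform level $\tau_k\in[T]$ for each list. Offer $S=\{f_{k,t}:t\le\tau_k\}$.

**Theorem 2.** *In the parallel lists model, every forest of type $(a,b)$ satisfies*
$$\mathsf E\operatorname{err}(S)\ge1-\sqrt{\frac2T+\frac{2b}n+\frac{2(a+1)}K}.$$

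For depth $d\le\sqrt N-1$, take $T=\lfloor(N/(d+1)^2)^{1/3}\rfloor$ and $K=n=T(d+1)$. Then
$$\mathsf E\operatorname{err}(S)\ge1-\sqrt{6/T}.\tag{2}$$
Thus the best guaranteed error tends to one if $d/\sqrt N\to0$. By Theorem 1, it tends to zero if $d/\sqrt N\to\infty$.

Disjoint lists cannot show how fast the error decays, since Example 2 approximates them arbitrarily well at depth $K-1$. The next result uses many overlapping lists.

**Theorem 3.** *There is an absolute constant $C$ such that, for all integers $1\le a,b\le N/C$, the following hold.*

1. *There are a rank-based DCM and a distribution of assortments under which every forest of type $(a,b)$ has*
$$\mathsf E\operatorname{err}(S)\ge C^{-1}e^{-Cab/N}.$$
2. *If $b\ge\ln N$ and $0<c\le1$, the DCM can also be made $c$-continuous, with lower bound $c\,(Cb)^{-1}e^{-Cab/N}$.*

Theorems 1 and 3 show that accuracy is governed by the product of the number of offered products and the number of missing products that a tree may see.

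### 3.3. Combining the Bounds

**Corollary 1.** *For all sufficiently large $N$, uniformly in $0<\epsilon\le1/2$,*
$$D(N,\epsilon)=\Theta\Big(\min\big\{N,\sqrt{N\ln(1/\epsilon)}\big\}\Big).$$

Theorem 2 of CGT reaches error $O(\log N/N)$ for $c$-continuous DCMs. For rank-based DCMs, we obtain the exact order of depth that this accuracy requires.

**Corollary 2.** *Fix $c,c_1>0$. The least depth at which every $c$-continuous rank-based DCM can be approximated within $c_1\ln N/N$ on all assortments is $\Theta(\sqrt{N\ln N})$.*

The vote counts of a forest of depth $d$ are polynomials of degree at most $d$ in the offer indicators. This fact alone cannot give our lower bounds. By Dürr and Høyer (1996) and Beals et al. (2001), there are polynomials of degree $O_\epsilon(\sqrt b)$ in $b$ bits that form a probability distribution on every input. This distribution puts mass at least $1-\epsilon$ on the position of the first one, or on "none" for the zero input. Substitute these polynomials for the scan in Theorem 1, with $a\asymp N^{1/3}$ and $b\asymp N^{2/3}\ln(1/\epsilon)$. Every rank-based DCM is then within $O(\epsilon)$ of a ratio of polynomials of degree $O_\epsilon(N^{1/3})$. The same balance appears in Klivans and Servedio (2004).

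## 4. Costs and Limits of Normalization

### 4.1. The Number of Trees

The weights in Theorem 1 are so unequal that realizing them by repetition may take doubly exponentially many trees. Let $D(N,\epsilon,B)$ be defined like $D(N,\epsilon)$, but for forests of at most $B$ equally weighted trees.

**Theorem 4.** *Fix $0<\epsilon\le1/8$. For all sufficiently large $N$ and all $B\ge\lceil10N/\epsilon^2\rceil$,*
$$\Omega\Big(\sqrt N+\frac N{\log B}\Big)\le D(N,\epsilon,B)\le O_\epsilon\Big(\sqrt N\log N+\frac{N\log^3N}{\log B}\Big).$$
*The lower bound holds for the average error under a fixed distribution. Its term $N/\log B$ holds for a single ranking, among forests of depth at least one.*

Consequently $2^{\tilde\Theta(\sqrt N)}$ trees are necessary and sufficient for depth $\tilde O(\sqrt N)$, where the tilde hides powers of $\log N$. With polynomially many trees, normalization saves at most a factor $O(\log N)$.

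The upper bound needs a second construction. It scores each fingerprint by how much it lowers a logarithmic potential of the other products' choice probabilities. The score takes few values, which keeps the weights singly exponential.

### 4.2. Regularity and Continuity Are Not Enough

Both constructions use the rankings behind the DCM. The next result shows that this cannot be avoided.

**Theorem 5.** *For all sufficiently large $N$, there are a regular, $2$-continuous DCM and a distribution of assortments under which every forest of depth at most $N/50-1$ has $\mathsf E\operatorname{err}(S)\ge1/256$.*

Under CGT's continuity assumption, their linear depth can therefore be improved by at most a constant factor, even for a small constant error and even for regular DCMs.

## 5. Concluding Remarks

Normalization lowers the depth needed for random utility models from order $N$ to order $\sqrt N$, and no further. Our lower bounds apply to every method of fitting a forest. Our upper bounds are existence results, and we do not claim that greedy splitting finds these forests. Three questions remain:

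- Can the logarithmic gap in Theorem 4 be closed?
- What is the best constant in the exponent of Theorem 1?
- Can trees be trained jointly, so that they learn when to abstain?

## Appendix. Proofs

**A building block.** Fix $b\ge1$ and disjoint sets $F,A\subseteq[N]$. For a ranking $\pi$, let $L_\pi(F,A)$ list, best first, the products of $A$ that $\pi$ prefers to every option in $F_+$. Call $\pi$ *unresolved* if this list has more than $b$ entries. Let $U(F,A)$ be the probability that $\pi$ is unresolved.

The tree $t_{F,A,\pi}$ queries the products of $F$ and votes for the first missing one. If all are offered, it queries up to the first $b$ entries of $L_\pi(F,A)$ and votes for the first offered one. If there is none, it votes for $\pi$'s favorite in $F_+$. The following properties are immediate.

- **(P1)** The tree has type $(|F|+1,b)$ and depth at most $|F|+b$.
- **(P2)** Its vote is valid on $S$ if and only if $F\subseteq S$.
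- **(P3)** If $F\subseteq S\subseteq F\cup A$ and $\pi$ is resolved, its vote is $\pi$'s choice from $S$.

**Proof of Theorem 1.** If $b\ge N$, use the trees $t_{\emptyset,[N],\pi}$ with weights close to $\Pr(\pi)$. Assume $b<N$ and consider the following procedure on input $S$.

Start from $(F,A)=(\emptyset,[N])$. While $|F|<a$ and $U(F,A)>0$, choose $j\in A$ to maximize
$$\Pr\big(\pi\text{ is unresolved and }j\text{ is among the first }b+1\text{ entries of }L_\pi(F,A)\big),$$
breaking ties by index. Remove $j$ from $A$, and add it to $F$ if $j\in S$. The inclusions $F\subseteq S\subseteq F\cup A$ hold throughout.

The displayed probabilities sum over $j$ to $(b+1)U$, so the largest is at least $(b+1)U/N$. If $j$ joins $F$, the rankings in that event become resolved. Lists never grow at any step. Hence, at termination,
$$U(F,A)\le\big(1-(b+1)/N\big)^a<e^{-ab/N}.$$

The procedure is a binary decision tree. Number its leaves $(F_\ell,A_\ell)$ from left to right, with "offered" branches on the left. We claim that $S$ reaches the first leaf with $F_\ell\subseteq S$. Indeed, any earlier leaf departs from the path of $S$ along the "offered" branch of a product $j\notin S$, so its fingerprint contains $j$.

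Give the tree $t_{F_\ell,A_\ell,\pi}$ weight $\delta^\ell\Pr(\pi)$, where $0<\delta<1$. By (P2), the leaf reached by $S$ carries at least a fraction $1-\delta$ of the valid weight. By (P3), $\operatorname{err}(S)\le U(F_\ell,A_\ell)+\delta$. Taking $\delta$ small and approximating the finitely many weights by rationals gives the error bound. Property (P1) gives the type and depth. ∎

**Proof of Lemma 1.** A tree that queries no product of $S'\setminus S$ on one of the two assortments follows the same path on both. Hence $V_i(S')\ge(1-r)V_i(S)$. If its vote on $S'$ is valid and lies outside $S'\setminus S$, that vote is also valid on $S$. Hence $Z(S)\ge(1-s)Z(S')$. The two inequalities give the claim. ∎

**Proof of Theorem 2.** Draw an independent uniform list $\kappa\in[K]$ and put $f_t=f_{\kappa,t}$. Let $S_t$ be the assortment obtained by resetting $\tau_\kappa$ to $t$. For uniform $t\in[T]$, the pair $(\kappa,S_t)$ has the same law as $(\kappa,S)$. Define
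$$o_t=\min\{1,Kq(f_t,S_t)\},\qquad\omega_t=\mathsf Eo_t,\qquad\omega=\frac1T\sum_t\omega_t.$$
Since $1-\operatorname{err}(S)=\sum_k\min\{1/K,q(f_{k,\tau_k},S)\}$, we have $\mathsf E\operatorname{err}(S)=1-\omega$.

Let $r_t$ be the fraction of the voters for $f_t$ on $S_t$ that query one of $f_{t+1},\dots,f_T$. Given $(\kappa,S_t)$, each missing product is one of these with probability at most $1/n$. Thus $\mathsf Er_t\le b/n$.

Let $s_t$ be the fraction of the trees valid on $S_t$ that query or vote for an offered product of list $\kappa$. On any assortment, a tree does this for at most $a+1$ lists. Since $\kappa$ is independent of $S$, we get $\frac1T\sum_t\mathsf Es_t\le(a+1)/K$.

For $t\le t'$, Lemma 1 gives
$$Kq(f_t,S_{t'})\ge(1-r_t)(1-s_{t'})o_t\ge o_t-r_t-s_{t'}.$$
Sum over $t\le t'$, divide by $T$ and take expectations. The left side becomes $K$ times the expected predicted share of a uniform list, which is at most one. Therefore
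$$1\ge\frac1T\sum_{t\le t'}\omega_t-\frac{Tb}n-\frac{T(a+1)}K.$$
Finally, $\sum_{t\le t'}\omega_t\ge\sum_{t\le t'}\omega_t\omega_{t'}\ge(T\omega)^2/2$. Rearranging gives $\omega^2\le2/T+2b/n+2(a+1)/K$. ∎

**Proof of Theorem 3.** We build a model with many pairs $(i,j)$ in which adding $j$ removes all demand for $i$. We then show that a shallow forest can account for only some of them.

*The model.* Put
$$M=\lfloor N/2\rfloor,\qquad n=72b,\qquad k=\max\{432(a+1),\lceil M/n\rceil\}.$$
For large $C$ we have $n\le M/2$ and $k\le M/4$. Let $\rho=\binom{M-k}{n}/\binom Mn$ and $H=\lfloor1/\rho\rfloor$.

Take disjoint sets $I,J$ of $M$ products each. For $i\in I$ and $h\in[H]$, an $n$-element set $A_{i,h}\subseteq J$ is chosen below. Customer type $(i,h)$ ranks the products of $A_{i,h}$ first, then $i$, then $0$. Each type has mass $u=\theta/(MH)$, where $\theta\in(0,1]$. The remaining mass $1-\theta$ never buys.

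We always offer all of $I$, and we identify an assortment with its part in $J$. Let $X$ and $Y$ be uniform subsets of $J$ of sizes $k$ and $k+1$. The distribution in the theorem is the equal mixture of their laws.

Let $m_i(X)$ count the indices $h$ with $A_{i,h}\cap X=\emptyset$, so that $p(i,X)=u\,m_i(X)$. Call $(i,j)$ *pivotal* at $X$ if $m_i(X)=1$ and $j$ belongs to the one set $A_{i,h}$ that $X$ misses. In that case $p(i,X)=u$ and $p(i,X+j)=0$. Call the pair *light* if $j$ belongs to at most $6n$ pivotal pairs at $X$. Let $W\le nM$ be the expected number of light pivotal pairs over $X$.

*Choosing the sets.* Draw the sets $A_{i,h}$ independently and uniformly, and fix $X$. Then
$$\Pr(m_i(X)=1)=H\rho(1-\rho)^{H-1}\ge1/(2e),$$
because $H\rho\ge1/2$ and $(1-\rho)^{1/\rho-1}\ge1/e$. The expected number of pivotal pairs is thus at least $nM/(2e)$.

For fixed $j$, the events that $(i,j)$ is pivotal are independent over $i$. Each has probability at most $n/(M-k)\le2n/M$. Given one of them, the expected number that occur is at most $1+2n\le3n$. By Markov's inequality, a pivotal pair is light with conditional probability at least $1/2$. Hence
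$$\mathsf EW\ge nM/(4e)>nM/11.\tag{3}$$
Fix sets with $W\ge nM/12$.

*Counting against a forest.* Take a forest of type $(a,b)$ with average error $\epsilon$. Let $\beta_i(\cdot)$ be the indicator that $|q(i,\cdot)-p(i,\cdot)|\ge u/3$. The expected errors at $X$ and at $Y$ are each at most $2\epsilon$, so
$$\mathsf E\sum_{i\in I}\beta_i(X)\le12\epsilon/u,\qquad\mathsf E\sum_{i\in I}\beta_i(Y)\le12\epsilon/u.$$

Let $r_{ij}(X)$ and $s_j(X+j)$ be the fractions in Lemma 1 for $X\subset X+j$. The type of the forest gives
$$\sum_{j\in J\setminus X}r_{ij}(X)\le b,\qquad\sum_{j\in Y}s_j(Y)\le a+1.$$
If $(i,j)$ is pivotal and $\beta_i(X)=\beta_i(X+j)=0$, then $q(i,X+j)<q(i,X)/2$. Lemma 1 then forces $r_{ij}(X)+s_j(X+j)>1/2$. Every pivotal pair therefore satisfies
$$1\le\beta_i(X)+\beta_i(X+j)+2r_{ij}(X)+2s_j(X+j).\tag{4}$$

Sum (4) over the light pivotal pairs and average over $X$. For the second and fourth terms, use the identity
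$$\mathsf E\sum_{j\in J\setminus X}\phi(X,j)=\frac{M-k}{k+1}\,\mathsf E\sum_{j\in Y}\phi(Y\setminus\{j\},j),$$
whose prefactor is at most $M/k\le n$. The four contributions are bounded as follows.

1. Each $i$ lies in at most $n$ pivotal pairs at $X$. The first term contributes at most $12n\epsilon/u$.
2. If $(i,j)$ is pivotal at $Y\setminus\{j\}$, then $A_{i,h}\cap Y=\{j\}$ for some $h$. For given $i$ and $Y$, this allows at most $H$ values of $j$. The second term contributes at most $12nH\epsilon/u$.
3. The third term contributes at most $2bM=nM/36$.
4. By lightness, the fourth term contributes at most $12n(M/k)(a+1)\le nM/36$.

It follows that $nM/12\le24nH\epsilon/u+nM/18$, and so
$$\epsilon\ge\frac{\theta}{864H^2}\ge\frac{\theta\rho^2}{864}.$$
Moreover, $\rho\ge(1-2k/M)^n\ge e^{-4kn/M}$ and $kn/M=O(1+ab/N)$. Taking $\theta=1$ proves part 1.

*Continuity.* Under the random choice of sets, the number containing a given $j\in J$ is binomial with mean $nH\ge72\ln N$. By the Chernoff bound, all these numbers are at most $2nH$, except with probability $Me^{-nH/3}\le N^{-23}$. Since $W\le nM$, inequality (3) lets us require this together with $W\ge nM/12$. Then $p(j,\{j\})\le2n\theta/M$ for every product $j$. By (1) and $M\ge N/3$, the choice $\theta=c/(12n)$ makes the DCM $c$-continuous. This proves part 2. ∎

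**Proof of Corollaries 1 and 2.** Depth $N$ always suffices. The other upper bounds follow from Theorem 1 with $a=b=\lceil\sqrt{N\ln(1/\epsilon)}\rceil$.

If $d+1\le\sqrt N/125$, then $T\ge25$ in (2) and the error exceeds $1/2$. This settles Corollary 1 for $C^{-2}\le\epsilon\le1/2$. For $\epsilon<C^{-2}$, apply part 1 of Theorem 3 with
$$a=b=\Big\lfloor\min\Big\{N/C,\sqrt{N\ln(1/\epsilon)/(2C)}\Big\}\Big\rfloor.$$
The error is at least $\sqrt\epsilon/C>\epsilon$.

For Corollary 2, we may assume $c\le1$. Apply part 2 with $a=b=\lfloor\sqrt{N\ln N/(4C)}\rfloor$. The error is at least $N^{-3/4-o(1)}$, which exceeds $c_1\ln N/N$ for large $N$. ∎

**Proof of Theorem 4.**

*Lower bound.* The term $\sqrt N$ follows from (2). For the other term, let $1\le d\le N/8$. Use the parallel lists model with $K=1$, $n=8d$ and $T=\lfloor N/(8d)\rfloor$, and write $S_t=\{f_1,\dots,f_t\}$. Suppose a forest of depth $d$ has average error at most $1/8$.

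Call $t$ *good* if $\operatorname{err}(S_t)\le1/4$ and at least half of the trees valid on $S_t$ query none of $f_{t+1},\dots,f_T$. For uniform $t$, Markov's inequality bounds the two failure probabilities by $1/2$ and $2d/n=1/4$. Some realization of the $f_t$ therefore has at least $T/4$ good indices.

If $t<t'$ are good, at least $Z(S_t)/2$ trees cast a valid but wrong vote on $S_{t'}$. Thus $Z(S_t)/2\le Z(S_{t'})/4$. So $Z$ at least doubles between good indices, and $B\ge2^{T/4-1}$. This gives $d=\Omega(N/\log B)$.

*Upper bound: sampling.* Draw $R=\lceil10N/\epsilon^2\rceil$ independent rankings from the DCM. By Hoeffding's inequality, the empirical probability of a given set of options on a given assortment is too high by more than $\epsilon/3$ with probability at most $e^{-2R\epsilon^2/9}$. There are at most $2^{2N+1}$ such pairs. Hence some sample is within $\epsilon/3$ on all assortments. From now on, $\pi$ is uniform on this sample.

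*The potential.* Fix an integer $g\ge1$ and put $\lambda=N2^{-g}$ and $m=4g2^g$. Let $w_i(F)$ be the probability that $\pi$ prefers $i$ to every option in $F_+$, with $w_i(F)=0$ for $i\in F$. Define
$$\Psi(F)=\sum_{i\in[N]}\ln\big(1+2^gw_i(F)\big)\in[0,2gN],$$
$$A(F)=\{j\notin F:\Psi(F)-\Psi(F+j)\le\lambda\}.$$

**Lemma 2.** *For every $F$, $\ \mathsf E|L_\pi(F,A(F))|=\sum_{j\in A(F)}w_j(F)\le7g\lambda$.*

*Proof of Lemma 2.* Products with $w_j(F)\le2^{-g}$ contribute at most $\lambda$. For $w\in\{2^{-1},\dots,2^{-g}\}$, consider a nonempty class $G=\{j\in A(F):w<w_j(F)\le2w\}$. For $i,j\in G$, concavity of the logarithm gives
$$\ln\frac{1+2^gw_i(F)}{1+2^gw_i(F+j)}\ge\frac{w_i(F)-w_i(F+j)}{2^{-g}+w_i(F)}\ge\frac{\Pr(j\succeq i\succ F_+)}{3w}.$$
The terms of $\Psi(F)-\Psi(F+j)$ with $i\notin G$ are nonnegative. Let $\xi$ count the products of $G$ that $\pi$ prefers to all of $F_+$. Summing over $i,j\in G$ yields
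$$\lambda|G|\ge\frac{\mathsf E[\xi(\xi+1)/2]}{3w}\ge\frac{(\mathsf E\xi)^2}{6w}\ge\frac{|G|\,\mathsf E\xi}6,$$
because $\mathsf E\xi=\sum_{j\in G}w_j(F)\ge w|G|$. Each of the $g$ classes thus contributes at most $6\lambda$. ∎

*The forest.* Put $b=\lceil21g\lambda/\epsilon\rceil$. Lemma 2 and Markov's inequality give $U(F,A(F))\le\epsilon/3$. Define the score
$$\sigma(F)=\big\lfloor2(\Psi(\emptyset)-\Psi(F))/\lambda\big\rfloor-|F|.$$
Call $F$ *admissible* if $\sigma(F)\ge0$. The empty set is admissible, and every admissible $F$ has $|F|\le m$ and $\sigma(F)\le m$. Let $Q=\lceil3m/\epsilon\rceil$. Include $Q^{\sigma(F)}$ copies of $t_{F,A(F),\pi}$ for each admissible $F$ and each of the $R$ rankings. The forest has depth at most $m+b$ and at most $R((N+1)Q)^m$ trees.

Fix $S$. By (P2), the valid votes come from the admissible sets $F\subseteq S$. Call such an $F$ *bad* if there is some $j\in S\setminus(F\cup A(F))$, and map it to $F+j$ for one such $j$. Adding $j$ lowers $\Psi$ by more than $\lambda$, so $\sigma(F+j)\ge\sigma(F)+1$. The image is therefore admissible, is contained in $S$, and has at least $Q$ times as many trees. Each image has at most $m$ preimages, so bad sets cast at most a fraction $m/Q\le\epsilon/3$ of the valid votes.

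Property (P3) applies to all the other sets. Sampling, unresolved rankings and bad sets each contribute at most $\epsilon/3$, so $\operatorname{err}(S)\le\epsilon$.

*Choosing $g$.* Take the largest $g\ge1$ with $2^g\le\sqrt N$ and $R((N+1)Q)^m\le B$. Then $m=O(\sqrt N\log N)$. If $2^{g+1}>\sqrt N$, then $b=O_\epsilon(\sqrt N\log N)$. Otherwise maximality gives $\log B=O_\epsilon(g2^g\log N)$, and so $b=O_\epsilon(1+N\log^3N/\log B)$.

If no such $g$ exists, then $\log B=O_\epsilon(\log N)$. In that case the $R$ sampled rankings, written as trees of depth at most $N$, already meet the bound. ∎

**Proof of Theorem 5.** Let $H_2$ denote binary entropy, so that $H_2(1/4)<0.812$ and $H_2(1/50)<0.142$. Greedy packing gives a family $\mathcal C$ of assortments of size at least $N/2$, with pairwise symmetric differences of size at least $N/4$, such that
$$|\mathcal C|\ge2^{N-1-H_2(1/4)N}\ge2^{0.18N}.$$
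For $\mathcal D\subseteq\mathcal C$, define
$$h(S)=\max\Big(\{0\}\cup\{N/4-|S\triangle S'|:S'\in\mathcal D\}\Big),\qquad g(S)=1-\frac{|S|-h(S)}{4N}.$$
Set $p(i,S)=g(S)/N$ for $i\in S$, and $p(0,S)=1-|S|g(S)/N$.

The function $h$ vanishes at $\emptyset$ and changes by at most one when a product is added. Thus $3/4\le g\le1$ and $0\le g(S)-g(S+j)\le1/(2N)$. Also, for $j\notin S$,
$$(|S|+1)g(S+j)-|S|g(S)\ge\frac34-\frac{|S|}{2N}>0.$$
So $p$ is a regular DCM, and it is $2$-continuous by (1).

For $S\in\mathcal C$, the value $h(S)$ is $N/4$ if $S\in\mathcal D$ and zero otherwise. The two possible values of $p(0,S)$ differ by $|S|/(16N)\ge1/32$. Let $y_S$ be their midpoint, which does not depend on $\mathcal D$. Associate with each forest the set
$$\hat{\mathcal D}=\{S\in\mathcal C:V_0(S)-y_SZ(S)<0\}.$$
Every $S\in\mathcal D\triangle\hat{\mathcal D}$ has $\operatorname{err}(S)\ge1/64$.

At depth at most $N/50-1$, both $V_0$ and $Z$ are polynomials of degree at most $N/50$ in the offer indicators. The functions $S\mapsto V_0(S)-y_SZ(S)$ therefore lie in a fixed vector space of dimension $\nu\le2^{1+H_2(1/50)N}$. Their negativity sets have VC dimension at most $\nu$. By the Sauer–Shelah lemma, there are at most $(|\mathcal C|+1)^\nu=e^{o(|\mathcal C|)}$ possible sets $\hat{\mathcal D}$.

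For uniform $\mathcal D$ and fixed $\hat{\mathcal D}$, Hoeffding's inequality gives
$$\Pr\big(|\mathcal D\triangle\hat{\mathcal D}|<|\mathcal C|/4\big)\le e^{-|\mathcal C|/8}.$$
Hence some $\mathcal D$ differs from every $\hat{\mathcal D}$ on at least a quarter of $\mathcal C$. For this DCM and the uniform distribution on $\mathcal C$, every forest of the stated depth has average error at least $1/256$. ∎
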